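\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\Y{\mathcal{Y}}
\def\R{\mathcal{R}}
\def\ee{\mathcal{E}}
\def\Bs{\mathcal{B}^s_{p,p}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Convergence Proof for Adaptive Schauder\\ Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of Bai, Lu and Shi on adaptive Schauder stochastic mirror descent. The theorem bounds the expected excess risk for general convex losses on $\LL^p$, $1<p<\infty$, by $n^{-\min\{\frac12,\frac1p\}}$ times a logarithmic factor. We follow the dual iterates and let the truncation of the subgradient act on a fixed comparator. One recursion then shows that the expected excess risks, weighted by the step sizes, are summable, and Jensen's inequality gives the rate. The argument treats all exponents together and uses no theory of uniformly convex spaces. Under the original hypotheses, it improves the original $\mathcal O$-bound to an $o$-bound. It also recovers the convergence theorem for misspecified targets.
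\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)\in\Omega\times\Y\subset\RR^d\times\RR$ have an unknown law $\rho$ with first marginal $\rho_X$, and let $1<p<\infty$. The problem is to approximate
\begin{equation*}
f_\rho\in\mathop{\arg\min}_{f\in\LL^p_{\rho_X}(\Omega)}\ee(f),\qquad \ee(f):=\EE_\rho\left[\ell(f(X),Y)\right],
\end{equation*}
from a stream of independent samples, where $\ell$ is a convex loss. Stochastic mirror descent \cite{NY,NJLS} is the standard first-order method when the underlying space is not a Hilbert space. In infinite dimensions, a stochastic gradient step can be made cheap by updating only a growing finite set of basis coefficients \cite{ZS}. Bai, Lu and Shi \cite{BLS} combined these two ideas in their adaptive Schauder stochastic mirror descent (AS-SMD). Their main result \cite[Theorem~1]{BLS} gives the rate $n^{-1/\max\{p,2\}}$, up to a logarithm, when $f_\rho$ lies in a generalized Besov space. Neither the iterates nor the stochastic subgradients are assumed to be bounded.

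The proof in \cite{BLS}, which is the only one we know, works with the primal iterates. It identifies the dual of the Besov space, shows that the space is smooth and convex of power type, and invokes the corresponding inequality for Bregman distances \cite{XR}. It then derives a one-step estimate in three cases, according to $p$ and the growth exponent of the loss. The comparator is a truncation of $f_\rho$ that changes with $n$, which produces correction terms. The estimate is summed twice, first to bound the Bregman distances and then to bound the risk. The approximation error is treated separately for smooth and nonsmooth losses.

Our proof rests on three observations. First, in dual coordinates the algorithm is an unconstrained additive recursion, and pairing a truncated subgradient with $f_\rho$ truncates $f_\rho$ automatically. One fixed potential therefore serves at all times, and one summation bounds the whole series of weighted excess risks. Second, the hypothesis on the basis controls the increments in $\ell^{\min\{p/(p-1),2\}}$, whose norm dominates the dual norm. With the remainder measured in this norm, the expansion of the potential follows from the scalar mean value theorem for all $p$ at once. This replaces all of the Banach space geometry. Third, since $f_\rho$ is a minimizer, the excess risk at $f_\rho+h$ is at most the symmetric second difference of $\ee$. This handles smooth and nonsmooth losses together, without differentiating the risk.

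The tools themselves are classical. Dual potentials go back to the analysis of $p$-norm algorithms \cite{GLS,Gentile}; see also \cite[Chapter~11]{CL} and \cite[Lemma~1]{OCC}. Up to an additive constant, our potential is the Fenchel coupling used in \cite{Zhou}, and the recursion is of the Robbins--Siegmund type \cite{RS}. The closest argument outside \cite{BLS} is that of Jin and Kereta \cite[Section~3.1]{JK}, who combine smoothness of the dual space with such a recursion for linear inverse problems, without truncation. Mirror descent with unbounded subgradients is also studied in \cite{LT,Vural}. From \cite{BLS} we keep the tail estimate \eqref{eq:tail}, the subgradient bound \eqref{eq:growth}, and the use of H\"older's inequality to bound moments of the subgradients by the potential. Each is proved again here, and no cited result is used in the proofs.

Section~\ref{sec:prelim} fixes coordinates and notation. Section~\ref{sec:main} states the assumptions, the algorithm and the theorems, which are proved in Section~\ref{sec:proofs}. Two elementary lemmas are proved in Appendix~\ref{sec:appendix}.

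\section{Preliminaries}\label{sec:prelim}

Throughout, $1<p<\infty$ and $s>\frac12-\frac1{2p}$. We put
$$p'=\frac p{p-1},\qquad p_1=\max\{p,2\},\qquad \kappa=\frac{p_1}{p_1-1}=\min\{p',2\},\qquad \sigma=2s-\frac1{p'}>0.$$
The exponent $\kappa$ is called $p_1'$ in \cite{BLS}. For real sequences, $\Vert\cdot\Vert_a$ is the $\ell^a$ norm and $\langle z,w\rangle=\sum_jz_jw_j$. The letter $C$ denotes a constant that may change from line to line and depends only on the problem data (the exponents, $s$, the basis, $\ell$, $\rho$ and $f_\rho$). The constant implicit in $\lesssim$ is independent of $n$.

Let $\{\phi_j\}_{j\geq1}$ be a Schauder basis of $\LL^p_{\rho_X}(\Omega)$ consisting of Borel functions with $\Vert\phi_j\Vert_{\LL^p}\leq1$, and set $\psi_j=j^{-2s}\phi_j$. Every $f\in\LL^p_{\rho_X}(\Omega)$ has a unique expansion $f=\sum_j\beta_j\phi_j=\sum_jw_j\psi_j$, and we call $w=(j^{2s}\beta_j)_{j\ge1}$ the coordinates of $f$. Write $S_Lf=\sum_{j\leq L}w_j\psi_j$ and $\BB_L=\mathrm{span}\{\phi_1,\dots,\phi_L\}$. The generalized Besov space $\Bs$ of \cite{BLS} consists of the functions with $\Vert f\Vert_{\Bs}:=\Vert w\Vert_p<\infty$. For every integer $L\geq0$, H\"older's inequality gives
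\begin{equation}\label{eq:tail}
\Vert f-S_Lf\Vert_{\LL^p}\leq\sum_{j>L}j^{-2s}|w_j|\leq\Big(\sum_{j>L}j^{-2sp'}\Big)^{1/p'}\Vert w\Vert_p\leq C(L+1)^{-\sigma}\Vert f\Vert_{\Bs}.
\end{equation}
The case $L=0$ is the embedding $\Vert f\Vert_{\LL^p}\leq C\Vert f\Vert_{\Bs}$.

The mirror map is $\R(w)=\frac1{p_1}\Vert w\Vert_p^{p_1}$. On finitely supported sequences, its gradient and the inverse $J$ of its gradient are
$$\nabla\R(w)_j=\Vert w\Vert_p^{p_1-p}|w_j|^{p-1}\sign(w_j),\qquad J(z)_j=\Vert z\Vert_{p'}^{\kappa-p'}|z_j|^{p'-1}\sign(z_j),$$
with $\nabla\R(0)=J(0)=0$. This is checked by substitution, using $\Vert J(z)\Vert_p^{p_1}=\Vert z\Vert_{p'}^\kappa$. Both maps preserve supports. Lemma~\ref{lem:taylor} gives the Taylor estimate
\begin{equation}\label{eq:taylor}
\tfrac1\kappa\Vert z+h\Vert_{p'}^\kappa\leq\tfrac1\kappa\Vert z\Vert_{p'}^\kappa+\langle h,J(z)\rangle+C\Vert h\Vert_\kappa^\kappa.
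\end{equation}

\section{Main Results}\label{sec:main}

We work under the hypotheses of \cite[Theorem~1]{BLS}, which we divide into three assumptions. The second is optional.

\begin{assumption}\label{as:1}
The loss $\ell:\RR\times\Y\to\RR$ is continuous and is convex in its first variable, with a Borel selection $g_\ell(u,y)$ of subgradients in that variable. For some $q\geq1$ and $C_\ell>0$, one has $0\leq\ell(u,y)\leq C_\ell(1+|u|+|y|)^q$ on $\RR\times\Y$.
\end{assumption}

\begin{assumption}\label{as:2}
The loss is differentiable in its first variable, so that $g_\ell=\partial_u\ell$. For some $1<\nu\leq\min\{q,2\}$ and $C_\nu>0$,
\begin{equation}\label{eq:holder}
|g_\ell(u,y)-g_\ell(u',y)|\leq C_\nu|u-u'|^{\nu-1}(1+|u|+|u'|+|y|)^{q-\nu},\qquad u,u'\in\RR,\ y\in\Y.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:3}
One has $\EE|Y|^p<\infty$, and there is $t\in[p_1,\infty)$ such that
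$$M^2:=\sum_{j\geq1}j^{-2s\kappa}\Vert\phi_j\Vert_{\LL^t}^\kappa<\infty\qquad\text{and}\qquad q\leq\min\Big\{p,\ \frac{p+p_1}2-\frac pt\Big\}.$$
\end{assumption}

When Assumption~\ref{as:2} is not imposed, we set $\nu=1$. Under Assumptions~\ref{as:1} and~\ref{as:3}, the excess risk
$$\Delta(f):=\ee(f)-\ee(f_\rho)$$
is finite, convex and nonnegative on $\LL^p_{\rho_X}(\Omega)$. Lemma~\ref{lem:loss} shows that
\begin{align}
|g_\ell(u,y)|&\leq C(1+|u|+|y|)^{q-1},\label{eq:growth}\\
\Delta(f_\rho+h)&\leq C\Vert h\Vert_{\LL^p}^\nu\left(1+\Vert h\Vert_{\LL^p}\right)^{q-\nu}.\label{eq:approx}
\end{align}

\subsection{Adaptive Schauder Stochastic Mirror Descent}

Let $(X_n,Y_n)$, $n\geq1$, be independent with law $\rho$. Fix step sizes $\eta_n>0$ and integers $1\leq L_1\leq L_2\leq\cdots$. The AS-SMD iterates of \cite{BLS} are $f_0=0$ and
\begin{equation*}
f_n=\mathop{\arg\min}_{f\in\BB_{L_n}}\big\{D(f_{n-1},f)+\eta_ng_n\cdot(f-f_{n-1})(X_n)\big\},\qquad g_n:=g_\ell(f_{n-1}(X_n),Y_n).
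\end{equation*}
Here $D(f_{n-1},f)=\R(w)-\R(w^{(n-1)})-\langle\nabla\R(w^{(n-1)}),w-w^{(n-1)}\rangle$, where $w$ and $w^{(n)}$ are the coordinates of $f$ and $f_n$. The objective is convex and differentiable in $w\in\RR^{L_n}$. Setting its gradient to zero gives
\begin{equation}\label{eq:dual}
z^{(0)}=0,\qquad z^{(n)}=z^{(n-1)}-\eta_nG_n,\qquad w^{(n)}=J(z^{(n)}),
\end{equation}
where $z^{(n)}=\nabla\R(w^{(n)})$ and $G_n=g_n\cdot(\psi_1(X_n),\dots,\psi_{L_n}(X_n),0,0,\dots)$. These identities also hold in the coordinates $j>L_n$, where every term vanishes.

For fixed $0<\alpha<1$, the output is the suffix average
$$\bar f^s_{\alpha n}=\frac1{n-m_n}\sum_{i=m_n}^{n-1}f_i,\qquad m_n=\lfloor(1-\alpha)n\rfloor.$$
This is the average used in \cite{BLS}, with the rounding made explicit.

\subsection{Theoretical Analysis}

The following statement contains \cite[Theorem~1]{BLS}, which is \eqref{eq:rate} with $\mathcal O$ in place of $o$.

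\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, and let $f_\rho\in\Bs$. Take $\nu=1$, or take $\nu$ from Assumption~\ref{as:2} if that assumption holds. Run AS-SMD with
$$\eta_n=\eta_0n^{-1/\kappa}(\ln(n+1))^{-2/\kappa},\quad\eta_0>0,\qquad L_n=\lceil n^\theta\rceil,\quad\theta>\frac p{p_1\nu(2sp-(p-1))}.$$
Then $\sum_{n\geq1}\eta_n\EE[\Delta(f_{n-1})]<\infty$, and
\begin{equation}\label{eq:rate}
\EE\left[\ee(\bar f^s_{\alpha n})-\ee(f_\rho)\right]=o\Big(n^{-1/p_1}(\ln(n+1))^{2(1-1/p_1)}\Big).
\end{equation}
\end{theorem}

A different choice of comparator in the same argument gives \cite[Theorem~3]{BLS}, in which $f_\rho$ need not belong to $\Bs$.

\begin{theorem}\label{thm:mis}
Let Assumptions~\ref{as:1} and~\ref{as:3} hold, and suppose that $f_\rho=\sum_j\beta_j\phi_j$ satisfies $\sum_jj^{2srp}|\beta_j|^p<\infty$ for some $0<r<1$. Run AS-SMD with $\eta_n=\eta_0n^{-\tau}$ and $L_n=\lceil n^\theta\rceil$, where $\eta_0>0$, $1/\kappa<\tau<1$ and $0<\theta<\frac{1-\tau}{2sp_1(1-r)}$. Then
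$$\EE\left[\Delta(\bar f^s_{\alpha n})\right]\lesssim n^{\tau-1}\sum_{i=1}^ni^{-\tau}\Delta(S_{L_i}f_\rho)+n^{\tau-1+2sp_1\theta(1-r)}\longrightarrow0.$$
\end{theorem}

\section{Proofs}\label{sec:proofs}

Both theorems follow from one inequality, valid for arbitrary step sizes and nondecreasing dimensions.

\begin{lemma}\label{lem:main}
Under Assumptions~\ref{as:1} and~\ref{as:3}, for every $v\in\Bs$ and $n\geq1$,
$$\sum_{i=1}^n\eta_i\EE[\Delta(f_{i-1})]\leq\exp\Big(C\sum_{i=1}^n\eta_i^\kappa\Big)\Big(1+\Vert2v\Vert_{\Bs}^{p_1}+\sum_{i=1}^n\eta_i\Delta(S_{L_i}v)\Big).$$
\end{lemma}

\begin{proof}
Let $w^v$ be the coordinates of $v$, and define the potential
$$V_n=\tfrac1\kappa\Vert z^{(n)}\Vert_{p'}^\kappa-\langle z^{(n)},w^v\rangle+\Vert2w^v\Vert_p^{p_1}+1.$$
Young's inequality $\langle z,2w^v\rangle\leq\frac1\kappa\Vert z\Vert_{p'}^\kappa+\frac1{p_1}\Vert2w^v\Vert_p^{p_1}$ shows that
\begin{equation}\label{eq:coercive}
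V_n\geq1+\tfrac1{2\kappa}\Vert z^{(n)}\Vert_{p'}^\kappa=1+\tfrac1{2\kappa}\Vert f_n\Vert_{\Bs}^{p_1}.
\end{equation}
By \eqref{eq:dual} and \eqref{eq:taylor},
\begin{equation}\label{eq:step}
V_n\leq V_{n-1}-\eta_n\langle G_n,w^{(n-1)}-w^v\rangle+C\eta_n^\kappa\Vert G_n\Vert_\kappa^\kappa.
\end{equation}
We apply $\EE_n$, the expectation over $(X_n,Y_n)$ with the earlier samples fixed, to the last two terms.

For the linear term, note that $G_n$ sees only the first $L_n$ coordinates and that $f_{n-1}\in\BB_{L_n}$. The subgradient inequality therefore gives
\begin{equation}\label{eq:drift}
\EE_n\langle G_n,w^{(n-1)}-w^v\rangle=\EE_n\big[g_n\cdot(f_{n-1}-S_{L_n}v)(X_n)\big]\geq\Delta(f_{n-1})-\Delta(S_{L_n}v).
\end{equation}
For the remainder, note that $\frac{p+p_1}2=1+\frac p\kappa$, so Assumption~\ref{as:3} gives $\frac{q-1}p+\frac1t\leq\frac1\kappa$. Hence
\begin{equation}\label{eq:noise}
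\EE_n\Vert G_n\Vert_\kappa^\kappa=\sum_{j\leq L_n}\EE_n|g_n\psi_j(X_n)|^\kappa\overset{\text{(i)}}{\leq}C\left(1+\Vert f_{n-1}\Vert_{\LL^p}\right)^{(q-1)\kappa}\sum_{j\geq1}\Vert\psi_j\Vert_{\LL^t}^\kappa\overset{\text{(ii)}}{\leq}CV_{n-1}.
\end{equation}
Step (i) uses \eqref{eq:growth}, H\"older's inequality on a probability space, and $\EE|Y|^p<\infty$. In (ii) the sum equals $M^2$, the exponent satisfies $(q-1)\kappa\leq(p_1-1)\kappa=p_1$, and we apply \eqref{eq:tail} with $L=0$ and then \eqref{eq:coercive}.

Inserting \eqref{eq:drift} and \eqref{eq:noise} into \eqref{eq:step} yields
$$\EE_nV_n+\eta_n\Delta(f_{n-1})\leq(1+C\eta_n^\kappa)V_{n-1}+\eta_n\Delta(S_{L_n}v).$$
All terms are nonnegative, and by induction they are integrable. Consequently the numbers $T_n=\EE[V_n]+\sum_{i=1}^n\eta_i\EE[\Delta(f_{i-1})]$ satisfy
$$T_n\leq e^{C\eta_n^\kappa}\,T_{n-1}+\eta_n\Delta(S_{L_n}v),\qquad T_0=1+\Vert2v\Vert_{\Bs}^{p_1}.$$
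Iterating this inequality and dropping $\EE[V_n]\geq0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The series $\sum_n\eta_n^\kappa=\eta_0^\kappa\sum_nn^{-1}(\ln(n+1))^{-2}$ converges. By \eqref{eq:tail} and \eqref{eq:approx},
$$\eta_n\Delta(S_{L_n}f_\rho)\lesssim n^{-1/\kappa-\theta\nu\sigma}.$$
This is also summable, because the condition on $\theta$ says exactly that $\theta\nu\sigma>1/p_1=1-1/\kappa$. Lemma~\ref{lem:main} with $v=f_\rho$ now gives $\sum_i\eta_i\EE[\Delta(f_{i-1})]<\infty$. Since the step sizes decrease and $n-m_n\geq\alpha n$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\EE\left[\Delta(\bar f^s_{\alpha n})\right]\leq\frac1{\alpha n\eta_n}\sum_{i=m_n+1}^n\eta_i\EE[\Delta(f_{i-1})].
\end{equation}
The sum tends to zero because $m_n\to\infty$, and $(n\eta_n)^{-1}=\eta_0^{-1}n^{-1/p_1}(\ln(n+1))^{2(1-1/p_1)}$. This proves \eqref{eq:rate}.\qed

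\subsection{Proof of Theorem~\ref{thm:mis}}

Again $\sum_i\eta_i^\kappa<\infty$. Fix $n$ and take $v=S_{L_n}f_\rho$. Then $S_{L_i}v=S_{L_i}f_\rho$ for $i\leq n$, and $\Vert v\Vert_{\Bs}\lesssim L_n^{2s(1-r)}$. Lemma~\ref{lem:main} and \eqref{eq:jensen} give the stated bound. Its second term tends to zero by the choice of $\theta$. For the first term, $\Delta(S_{L_i}f_\rho)\to0$ by \eqref{eq:approx} and the basis property. The weights $n^{\tau-1}i^{-\tau}$, $i\leq n$, sum to at most $1/(1-\tau)$ and tend to zero for each fixed $i$, so this term tends to zero as well.\qed

\section{Conclusions}

For $1<p<\infty$, the convergence rate of AS-SMD follows from one recursion for a fixed dual potential. The growing subspaces enter Lemma~\ref{lem:main} only through the approximation errors $\Delta(S_{L_i}v)$, and the well-specified and misspecified cases differ in the choice of $v$. For $p=1$, Bai, Lu and Shi use a different, entropy-based algorithm \cite[Theorem~2]{BLS}, which is outside the scope of this paper.

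\begin{thebibliography}{99}

\bibitem{BLS} J.~Bai, S.~Lu, and L.~Shi. Adaptive Schauder stochastic mirror descent in Banach spaces. arXiv:2608.13121, 2026.

\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Gentile} C.~Gentile. The robustness of the $p$-norm algorithms. \emph{Machine Learning}, 53:265--299, 2003.

\bibitem{GLS} A.~J. Grove, N.~Littlestone, and D.~Schuurmans. General convergence results for linear discriminant updates. \emph{Machine Learning}, 43:173--210, 2001.

\bibitem{JK} B.~Jin and \v{Z}.~Kereta. On the convergence of stochastic gradient descent for linear inverse problems in Banach spaces. arXiv:2302.05197, 2023.

\bibitem{LT} Y.~Lei and K.~Tang. Stochastic composite mirror descent: optimal bounds with high probabilities. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

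\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{OCC} F.~Orabona, K.~Crammer, and N.~Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. arXiv:1304.2994, 2013.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Vural} N.~M. Vural, L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A. Erdogdu. Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. arXiv:2202.11632, 2022.

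\bibitem{XR} Z.-B. Xu and G.~F. Roach. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. \emph{Journal of Mathematical Analysis and Applications}, 157:189--210, 1991.

\bibitem{ZS} T.~Zhang and N.~Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. arXiv:2104.00846, 2021.

\bibitem{Zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~Glynn. On the convergence of mirror descent beyond stochastic convex programming. arXiv:1706.05681, 2017.

\end{thebibliography}

\appendix

\section{Appendix}\label{sec:appendix}

The first lemma is a weak form of the classical smoothness inequality for $\ell^{p'}$, which has $\Vert h\Vert_{p'}$ in the remainder (see, e.g., \cite[Proposition~2]{Vural}). The weak form is all we need, and it has a direct proof.

\begin{lemma}\label{lem:taylor}
Inequality \eqref{eq:taylor} holds for all finitely supported $z$ and $h$, with $C$ depending only on $p$.
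\end{lemma}

\begin{proof}
Since $\kappa\leq p'$, we have $\Vert h\Vert_{p'}\leq\Vert h\Vert_\kappa$, which settles the case $z=0$. Every term is homogeneous of degree $\kappa$ in $(z,h)$, so we may assume $\Vert z\Vert_{p'}=1$, and then $\Vert J(z)\Vert_p=1$. If $\Vert h\Vert_\kappa\geq1$, the claim follows from $\Vert z+h\Vert_{p'}\leq2\Vert h\Vert_\kappa$ and $|\langle h,J(z)\rangle|\leq\Vert h\Vert_\kappa^\kappa$.

Otherwise all $z_j$ and $z_j+h_j$ lie in $[-2,2]$. On this interval the derivative of $|x|^{p'}$ is H\"older continuous of order $\min\{p'-1,1\}=\kappa-1$. Applying the mean value theorem in each coordinate and summing, we get
$$\Vert z+h\Vert_{p'}^{p'}\leq1+p'\langle h,J(z)\rangle+C\Vert h\Vert_\kappa^\kappa.$$
To conclude, apply Bernoulli's inequality $x^{\kappa/p'}\leq1+\frac\kappa{p'}(x-1)$ to $x=\Vert z+h\Vert_{p'}^{p'}$ and divide by $\kappa$.
\end{proof}

\begin{lemma}\label{lem:loss}
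Let Assumptions~\ref{as:1} and~\ref{as:3} hold, together with Assumption~\ref{as:2} if $\nu>1$. Then \eqref{eq:growth} holds on $\RR\times\Y$, and \eqref{eq:approx} holds for all $h\in\LL^p_{\rho_X}(\Omega)$.
\end{lemma}

\begin{proof}
With $b=1+|u|+|y|$, we have $\pm b\,g_\ell(u,y)\leq\ell(u\pm b,y)-\ell(u,y)\leq C_\ell(2b)^q$. This is \eqref{eq:growth}, which in turn gives \eqref{eq:holder} with $\nu=1$. Thus \eqref{eq:holder} is available in either case. Together with the subgradient inequalities at $u+a$ and $u-a$, it gives
\begin{align*}
\ell(u+a,y)+\ell(u-a,y)-2\ell(u,y)&\leq a\big(g_\ell(u+a,y)-g_\ell(u-a,y)\big)\\
&\leq C|a|^\nu(1+|u|+|a|+|y|)^{q-\nu}.
\end{align*}
Put $(u,a,y)=(f_\rho(X),h(X),Y)$ and take expectations. Since $\frac\nu p+\frac{q-\nu}p\leq1$, H\"older's inequality yields
$$\Delta(f_\rho+h)+\Delta(f_\rho-h)\leq C\Vert h\Vert_{\LL^p}^\nu\left(1+\Vert h\Vert_{\LL^p}\right)^{q-\nu}.$$
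As $\Delta(f_\rho-h)\geq0$, this proves \eqref{eq:approx}.
\end{proof}

\end{document}
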